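# Identifying the causal influence between cellular processes from intrinsic noise and lineage trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer entropy measures how well one cellular variable predicts another, but hidden extrinsic noise can make it unrelated to the outcome of an intervention. We show that the branching of the lineage tree can supply the missing information.

Let a recorded variable $X$ carry an intrinsic white noise of constant intensity. It may be coupled, nonlinearly and with feedback, to a hidden state of any dimension, the joint dynamics being Markovian and mildly regular. Daughters inherit the state of their mother up to equal and opposite Gaussian errors of unknown constant covariance. We treat two classes of division rules. In the first, the division rate depends on the hidden state, lies between positive bounds and is unaffected by the partition errors. In the second, it depends on the recorded history and may have a refractory period, and correlation functions are analytic in the time lag.

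Within either class, we prove that the law of the continuously recorded tree determines the full nonlinear response of the equations of motion to every bounded control of $X$ and to almost every clamp of $X$. By contrast, the nondegenerate linear Gaussian statistics of a single lineage are compatible with every stable rational delayed response. We also estimate the linear response from pairs of sisters, with a finite-sample error bound under Lipschitz-type conditions.

## Introduction

A recurring aim of single-cell biology is to learn which process drives which by watching spontaneous fluctuations. Time-lagged correlations have been used for this purpose in genetic circuits [1] and in the metabolism of *E. coli* [2], where they are interpreted through a postulated model. To avoid the postulate, Lahiri, Nghe, Tans, Rosinberg and Lacoste [3] applied transfer entropy [4] to enzyme expression and growth rate. They emphasized that extrinsic noise acts on both variables, and argued that the intrinsic noise of the enzyme should be modeled as white. Transfer entropy for systems with correlated noises was developed further in Ref. [5].

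Prediction is nevertheless different from causation [3,6], and existing ways to bridge the gap require something more than two time series. Response functions can be obtained from correlations when the whole state is observed [7]. Information flows involving hidden variables can be recovered when the equations are known [8]. Causal links can be detected with an engineered passive reporter [9]. Effects in confounded diffusions can be identified with a recorded instrument that is independent of an additive confounder [10].

Time-lapse microscopy already provides something more, since its data form a tree. In Ref. [3] the cell cycles were treated as independent samples, so this structure was not used. Trees are known to identify finite hidden Markov chains under rank or genericity conditions [11,12]. Correlations between relatives have been used to study inheritance [13,14], and generative models trained on lineages have recently suggested responses to perturbations [15]. To our knowledge, it has not been shown that a tree determines such responses in the presence of a general hidden state.

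We prove here that it does, when the perturbed variable has its own white noise and division obeys the hypotheses given below. The reason is that a cell and its newborn sister share the same hidden drift but receive independent noises. This allows one to separate the intrinsic noise from the drift, and the intrinsic noise then acts as a randomized experiment. No rank condition is needed, and the hidden state itself need not be recoverable.

Several earlier ideas enter the argument. Comparing twins to cancel shared confounders is standard in epidemiology [16]. Larsen and Skou showed that tests which can copy the state of a system reveal more than its trajectories do [17], and the iterated conditional expectations that we recover are those of Hoover and Keisler [18]. Describing an intervention by a change of measure follows Røysland [19]. In a colony, however, the copies come only two at a time, differ by unobserved partition errors, and are made at times that the cell chooses. Most of our proof serves to overcome these three obstacles.

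We first define the models and the interventions. We then show on Langevin equations what a single lineage cannot reveal, state the identification theorem, and derive an estimator based on sister cells. Finally we return to the metabolic network of Refs. [2,3]. The proofs are collected in the section on Methods.

### Cells, interventions and lineage trees

The state of a cell is $Z=(X,H)$, where $X$ is real and $H$ lies in $\mathbb R^n\times\mathcal E$, with $n\ge0$ and $\mathcal E$ any Polish space. The *record* is $O=(X,Y)$, where $Y=y(Z)$ and $y$ is a continuous map into a Euclidean space. Between divisions,

$$
dX_t=f(Z_t)\,dt+\sigma\,dW_t,\qquad H_t=\Phi_t(H_0,X,\xi), \tag{1}
$$

with a constant $\sigma>0$. The random element $\xi$ collects all other noises and is independent of $Z_0$. The measurable map $\Phi$ is defined for every continuous path $X$, and $\Phi_t$ uses that path only up to time $t$. The resulting path $H$ is right-continuous with left limits (càdlàg). The process $W$ is a Brownian motion in a filtration to which $Z$ is adapted and in which $(Z_0,\xi)$ is known at time zero.

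Eq. (1) says that $W$ is *intrinsic*: it reaches the rest of the cell only through $X$. The hidden state may contain common causes of $X$ and $Y$, mediators, delays and feedback loops.

Our standing regularity assumptions are that $Z$ is a time-homogeneous Markov process which can start at any state $z$, and that $P_tv(z)=\mathbb E_zv(Z_t)$ preserves the space $C_b$ of bounded continuous functions. We also assume that $f$ is continuous and that $\mathbb E_z|f(Z_t)-f(z)|\to0$ as $t\downarrow0$.

An intervention changes the equation for $X$ and leaves $\Phi$ and $y$ unchanged, as in Ref. [20]. We consider two kinds.

- A *control* replaces the drift $f(Z_t)$ by $f(Z_t)+u_t$ or by $u_t$. Here $u$ is any bounded, càdlàg, non-anticipating functional of the record.
- A *clamp* imposes $X_t=X_0+x_t$ for a prescribed continuous path $x$ with $x_0=0$.

A colony starts from one cell whose state has an unknown law $\nu$. A cell that divides in state $z$ produces daughters in the states

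$$
z+\varepsilon\quad\text{and}\quad z-\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\Sigma). \tag{2}
$$

The partition error $\varepsilon$ is drawn afresh at each division and acts on the coordinates in $\mathbb R^{1+n}$. Its covariance $\Sigma$ is unknown, may be singular or zero, and may correlate recorded and hidden coordinates. The daughters then follow Eq. (1) with independent noises. The *recorded tree* consists of the genealogy, the division times and the records of all cells.

For the timing of divisions we use one of two hypotheses.

**(D1) Control by the hidden state.** A cell divides at rate $\gamma(Z_t)$, where $\gamma$ is continuous and $0<\gamma_-\le\gamma\le\gamma_+<\infty$. Moreover $\gamma(z+e)=\gamma(z)$ for $e$ in the range of $\Sigma$, which is automatic when $\Sigma=0$.

**(D2) Control by the recorded history.** The division rate $r$ is a bounded predictable functional of the recorded history of the cell and its ancestors. It is strictly positive once the age of the cell exceeds some $a_0\ge0$. Moreover the correlation function

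$$
t\longmapsto \mathbb E_\mu[\psi(Z_0)\,v(Z_t)] \tag{3}
$$

of Eq. (1) is real analytic on $(0,\infty)$. This is required for all bounded measurable $\psi$, all $v\in C_b$, and every law $\mu$ obtained from $\nu$ by finitely many partitions and fixed periods of evolution under Eq. (1).

Hypothesis (D2) allows stochastic timer, sizer and adder rules with a refractory period, provided that size can be computed from the record. Its analyticity condition holds for linear Langevin equations with nondegenerate noise and Gaussian $\nu$ (see Methods). It also holds for nonlinear uniformly elliptic diffusions with bounded Lipschitz coefficients, whose semigroups are analytic in the supremum norm [21, Ch. 3].

## Results

### Limits of a single lineage in Langevin models

Let $W'$ be a Brownian motion independent of $W$, and compare the two stationary systems

$$
dX=-X\,dt+dW,\qquad dY=(X-Y)\,dt+dW', \tag{4}
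$$

and

$$
\begin{aligned}
dX&=(N-\sqrt2\,X)\,dt+dW,\\
dY&=\big((1+\sqrt2)N-Y\big)\,dt-dW',\\
dN&=-N\,dt+dW'.
\end{aligned} \tag{5}
$$

System (4) is the benchmark model of Ref. [3] at zero gain, and in it $X$ drives $Y$. In system (5), $X$ has no effect on $Y$, and both are driven by the hidden noise $N$. Fourier transformation gives the same spectra in both cases:

$$
S_{XX}=\frac1{1+\omega^2},\qquad S_{YY}=\frac{2+\omega^2}{(1+\omega^2)^2},\qquad S_{XY}=\frac1{(1+\omega^2)(1-i\omega)}.
$$

The two Gaussian records therefore have the same law. In particular, both have transfer entropy rates $\mathcal T_{X\to Y}=(\sqrt2-1)/2$ and $\mathcal T_{Y\to X}=0$, by the formulas in Refs. [3,22].

This ambiguity is general. The next statement is a causal form of the classical non-uniqueness of spectral factorization [23].

**Theorem 1.** *Let $(X,Y)$ be a centered stationary Gaussian process in $\mathbb R^2$. Suppose that its spectral matrix $S(\omega)$ is rational and positive definite for every real $\omega$, and that $\omega^2S(\omega)$ tends to a positive definite matrix $D$ as $\omega\to\infty$. Let*

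$$
b(s)=\frac{D_{XY}}{D_{XX}}+\int_0^\infty\beta(t)e^{-st}\,dt
$$

*be any real rational function of this form with all its poles in $\operatorname{Re}s<0$. Then some stable, finite-dimensional linear model of the form (1) has the given process as its stationary record, and responds to clamps through $b$. That is, replacing the zero clamp by the clamp $x$ changes $Y_t$ by*

$$
\frac{D_{XY}}{D_{XX}}\,x_t+\int_0^t\beta(t-t')\,x_{t'}\,dt'.
$$

Thus no statistic of a single lineage constrains the sign, size or shape of the delayed effect $\beta$, even when the noise of $X$ is known to be intrinsic.

### Identification of the causal influence from the tree

Our main result is that branching removes this ambiguity, for nonlinear as well as linear systems.

**Theorem 2.** *Consider two models that satisfy Eqs. (1) and (2) and the standing regularity assumptions, and that both obey (D1) or both obey (D2). Their hidden spaces, dynamics, initial laws, partition covariances and division rates may differ. Suppose that their recorded trees have the same law.*

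*In each model, start Eq. (1) from the law of the founder and run it on any interval $[0,T]$ without division. Then the following coincide in the two models:*

*(a) the joint law of the record $O$, the hidden drift $f(Z)$ and the intrinsic noise $W$;*

*(b) the law of the record under every control;*

*(c) the law of $(X_0,Y)$ under the clamp $x$, for almost every $x$ with respect to the law of $\sigma W$. If the clamped laws of both models depend continuously on $x$, they coincide for every $x$.*

When $\Sigma=0$, running Eq. (1) without division gives the same law as following a lineage that picks a daughter at random at each division. When $\Sigma\ne0$, the theorem gives the response of the equations of motion with the partition errors removed.

The models of Theorem 1 satisfy (D1) if they are given a constant division rate and $\Sigma=0$. Those with different $\beta$ therefore have identical lineage statistics and different tree statistics.

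Theorem 2 also yields an information measure with an exact causal meaning.

**Corollary.** *Under the same hypotheses, the law of the recorded tree determines the mutual information*

$$
\mathcal C_{X\to Y}=I\big(W_{[0,T]}:Y_{[0,T]}\big)\in[0,\infty].
$$

*This quantity vanishes if and only if no bounded càdlàg deterministic forcing added to the drift of $X$ changes the law of $Y$ on $[0,T]$.*

It is positive for system (4) and zero for system (5), which transfer entropy cannot distinguish. If two recorded variables each satisfy Eq. (1) with their own intrinsic noise, the theorem applies to each in turn and gives both directions of influence.

Neither the intrinsic character of the noise nor an assumption on inheritance can simply be dropped.

First, suppose that $W$ could enter $H$ directly. We could then add to $H$ a duplicate of $X$, with the same initial value, increments and partition errors, and let all other equations read the duplicate. The recorded tree would be unchanged, but $X$ would have no effect on $Y$.

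Second, give system (5) a constant division rate. Let each daughter inherit $(X,Y)$ but redraw $N$ independently from its stationary conditional law given $(X,Y)$. The stationary records of (4) and (5) have the same law, so they also have the same conditional law given their initial value. Each daughter's record therefore follows system (4) from its value at birth. By induction on generations, the recorded tree has the same law as that of system (4) with exact inheritance.

### A response formula for sister cells

Theorem 2 is a statement about exact laws. For the linear response there is also a direct estimator, which tolerates more general division mechanisms.

In this subsection we keep Eq. (1) but drop Eq. (2), (D1) and (D2). The division time of a cell and the birth states of its daughters may depend in any way on fresh randomness and on the full history of that cell and its ancestors. We require only that every cell eventually divides, and that none does so before age $T$.

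Let $F$ be a functional of a cell's record at ages in $[0,T]$, with $|F|\le1$. Fix a sampling time $0<\tau\le T$ and put $\Delta X=X_\tau-X_0$. Suppose that an extra amount $h$ of $X$ is supplied at rate $h/\tau$ during $[0,\tau]$. The linear response of a cell born in state $z$ is

$$
R_\tau(z)=\partial_h\,\mathbb E_z^{h}F\,\big|_{h=0}.
$$

For two unperturbed sisters, labeled 1 and 2, define

$$
J=\frac{(\Delta X^{(1)}-\Delta X^{(2)})\,(F^{(1)}-F^{(2)})}{2\sigma^2\tau}. \tag{6}
$$

We treat $\sigma^2$, the quadratic variation of $X$ per unit time, as known.

Let $\mathcal F_t$ be the history of $Z$ up to age $t$, and let $d$ be a metric on the state space. Assume that for some $L$, all states $z,z'$ and all $t\le\tau$,

$$
\begin{aligned}
\operatorname{Var}_zf(Z_t)&\le L^2t, &\qquad |P_tf(z)-P_tf(z')|&\le L\,d(z,z'),\\
\operatorname{Var}_z\mathbb E_z[F\mid\mathcal F_t]&\le L^2t, & |\mathbb E_zF-\mathbb E_{z'}F|&\le L\,d(z,z').
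\end{aligned} \tag{7}
$$

By Gronwall's inequality, these bounds hold for Langevin systems with Lipschitz drift and constant noise amplitudes when $F$ is a Lipschitz function of $Z_T$.

**Theorem 3.** *Under the assumptions of this subsection, consider the $M$ divisions in a fixed number of generations of one colony. Suppose that the birth states of each pair of sisters satisfy $\mathbb E\,d(z_1,z_2)^4\le\delta^4$. Let $\widehat R$ be the average of $J$ over the $M$ pairs, and let $\overline R$ be the average of $R_\tau$ over the $2M$ birth states. Then*

$$
\big(\mathbb E|\widehat R-\overline R|^2\big)^{1/2}\le\frac{L^2(\tau+\delta^2)}{2\sigma^2}+\left(\frac{2(\sigma+L\tau)^2+L^2\tau\delta^2}{\sigma^4M\tau}\right)^{1/2}. \tag{8}
$$

No stationarity or mixing is needed. Extrinsic differences between mothers do not contribute to the bias, and differences between newborn sisters enter it only at second order. When $\delta=0$, the choice $\tau\propto M^{-1/3}$ gives an error $O(M^{-1/3})$.

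For the two Langevin examples one can take $F=Y_T$ and compute directly. With exact inheritance, $\mathbb EJ=\operatorname{Cov}_z(X_\tau,Y_T)/\tau$. As $\tau\to0$ this tends to $Te^{-T}$ in system (4) and to $0$ in system (5). These are the true responses of $Y_T$ to a unit kick of $X$.

### Consequences for the metabolic network

In the modified model of Ref. [3], let $X=\delta E/E_0$ be the relative enzyme concentration and let $H=(N_G,N_\mu)$ collect the common and growth-specific noises. The relative growth rate is $Y=T_{\mu E}X+N_G+N_\mu$. This model has the form (1), with $\sigma^2=2D_E\mu_0^2$ in the notation of that paper. Its noise is nondegenerate, so its stationary version meets the analyticity condition in (D2).

The enzyme noise was made white in Ref. [3] to remove a divergence of the transfer entropy. The same modification is what makes Theorem 2 applicable. Within our class of models, the effect of the enzyme on growth is then identifiable without assuming linear couplings, a given number of noise sources, or Gaussian extrinsic noise.

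The theorem does not give the reverse effect in this model. The white noise in the growth rate includes the noise that drives $N_G$, and this also reaches the enzyme by another route.

## Discussion and conclusion

A single lineage cannot distinguish a change in $X$ that causes a later change in $Y$ from one that announces a hidden change already under way. A sister shares the hidden change but not the intrinsic fluctuation. Theorem 2 shows that, under our hypotheses, this is enough to determine the whole nonlinear response. Treating cell cycles as independent samples can therefore discard the information that decides whether an influence is causal.

Theorem 2 has limits. It assumes continuous records without measurement error, constant $\sigma$ and $\Sigma$, and Gaussian partitioning. It does not cover a division rate that both depends on the hidden state and has a refractory period. Its proof uses very short cell cycles or analytic continuation, so it gives no convergence rate for the nonlinear response. Theorem 3 does cover such division rates and does give a rate, but only for the linear response at birth and with a bias due to partition errors.

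We have not analyzed experimental data. The statistic (6) requires only two early measurements of $X$ and one later measurement of $Y$ in each sister. It can therefore be formed from ordinary time-lapse movies and compared with the outcome of a real perturbation.

## Methods

The proofs are arranged in the following order:

- Linear models with a prescribed response
- Changing the drift
- Quantities determined by the recorded tree
- Removing the partition noise and the division rate
- Recovery of the drift and of the interventions
- Error of the sister estimator
- Analyticity in linear models

### Linear models with a prescribed response

We prove Theorem 1. A real rational function is called stable if its poles lie in $\operatorname{Re}s<0$, and $b(\partial)$ denotes the causal filter with transfer function $b$.

Put $V=Y-b(\partial)X$. The spectral matrix $\widetilde S$ of $(X,V)$ is rational and positive definite. By the choice of $b(\infty)$, the matrix $\omega^2\widetilde S$ tends to a positive diagonal matrix whose first entry is $\sigma^2:=D_{XX}$. Rationality then gives $\widetilde S_{XV}=O(\omega^{-3})$.

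Scalar spectral factorization gives real rational functions $c_V$, $c$ and $\rho$ such that

$$
\widetilde S_{VV}=|c_V(i\omega)|^2,\qquad \widetilde S_{XX}-\frac{|\widetilde S_{XV}|^2}{\widetilde S_{VV}}=|c(i\omega)|^2,\qquad \frac{\widetilde S_{XV}}{\widetilde S_{VV}}=\rho(i\omega).
$$

All poles and zeros of $c_V$ and $c$ lie in $\operatorname{Re}s<0$, and $\rho$ has no pole on the imaginary axis. At infinity, $c_V=O(1/s)$, $\rho=O(1/s)$ and $sc(s)\to\sigma$.

Let $q$ be a real polynomial whose zeros are the poles of $\rho$ in $\operatorname{Re}s>0$, with multiplicity. Set $a(s)=q(s)/q(-s)$, so that $|a(i\omega)|=1$. Both $ac_V$ and $a\rho c_V$ are stable.

We now build the model. Drive these two filters with one white noise independent of $W$, and call their outputs $V$ and $U$ respectively. Both are linear functions of a stable Ornstein–Uhlenbeck vector $N$. Since $a\rho c_V=O(s^{-2})$, the process $U$ is differentiable and $\dot U$ is also linear in $N$.

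Write $\sigma/c(s)=s+\kappa(s)$, where $\kappa$ is stable and bounded at infinity, and define

$$
dX=\big[\dot U-\kappa(\partial)(X-U)\big]dt+\sigma\,dW,\qquad Y=V+b(\partial)X.
$$

Take $H$ to consist of $N$ and the internal states of minimal realizations of $\kappa$ and $b$. The model then has the form (1). It is stable, because the eigenvalues of the subsystem for $X-U$ are the zeros of $s+\kappa(s)$, which are the poles of $c$.

In the stationary state, $X-U=c(\partial)\dot W$ is independent of $(U,V)$. The three spectra of $(X,V)$ are therefore $|\rho|^2\widetilde S_{VV}+|c|^2$, $\rho\widetilde S_{VV}$ and $\widetilde S_{VV}$. These are the entries of $\widetilde S$, so $(X,Y)$ has spectrum $S$. A clamp does not affect $V$, and hence acts on $Y$ through $b$. ∎

### Changing the drift

**Lemma 1.** *Let $\alpha$ be a càdlàg non-anticipating functional of the path of $Z$. Let $\mathbb P^\alpha$ be the law on $[0,T]$ of any solution of Eq. (1) with drift $\alpha$, and let $\mathbb P^0$ be the law with zero drift and the same initial law. These measures are equivalent, and*

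$$
\frac{d\mathbb P^0}{d\mathbb P^\alpha}=\Lambda^\alpha_T:=\exp\left(-\frac1{\sigma^2}\int_0^T\alpha\,dX+\frac1{2\sigma^2}\int_0^T\alpha^2\,dt\right). \tag{9}
$$

*Proof.* Let $T_j$ be the first time at which $\int_0^t\alpha^2dt'$ reaches $j$. Novikov's condition holds for the stopped density $\Lambda^\alpha_{T\wedge T_j}$. By Girsanov's theorem [24, Ch. VIII], after weighting with this density,

$$
\widetilde W_t=W_t+\sigma^{-1}\int_0^{t\wedge T_j}\alpha\,dt'
$$

is a Brownian motion in the given filtration. It is thus independent of $(Z_0,\xi)$, whose law is unchanged.

The zero-drift solution built from $(Z_0,\xi,\widetilde W)$ has law $\mathbb P^0$. It agrees with $Z$ until $T_j$, because $\Phi$ is non-anticipating. Hence, for every nonnegative path functional $A$,

$$
\mathbb E^\alpha\big[A\,\Lambda_T^\alpha\,\mathbf 1_{T_j>T}\big]=\mathbb E^0\big[A\,\mathbf 1_{T_j>T}\big].
$$

A càdlàg path is bounded on $[0,T]$, so the indicators increase to $1$ under both laws. This proves Eq. (9). Equivalence follows from $\Lambda_T^\alpha>0$. ∎

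### Quantities determined by the recorded tree

Fix two models as in Theorem 2, with initial laws $\nu$ and $\nu'$. We work on the *disjoint union* of their state spaces. Every function and operator acts on each component as prescribed by the corresponding model. We choose $\gamma_-$, $\gamma_+$ and $a_0$ to be valid for both, and write $\langle m,v\rangle=\int v\,dm$.

Define

$$
B(v,w)(z)=\mathbb E\big[v(z+\varepsilon)\,w(z-\varepsilon)\big].
$$

Under (D1), let

$$
Q_tv(z)=\mathbb E_z\Big[v(Z_t)\,e^{-\int_0^t\gamma(Z_{t'})dt'}\Big].
$$

Under (D2), we adopt the convention $\gamma=1$ and $Q_t=P_t$. Under (D1) the Markov property gives

$$
P_t=Q_t+\int_0^tQ_{t'}\,\gamma\,P_{t-t'}\,dt'. \tag{10}
$$

Iteration expresses either semigroup as a series in the other one and $\gamma$, with $j$th term of norm at most $(\gamma_+t)^j/j!$. In particular $Q_t$ preserves $C_b$.

Let $\mathcal S\subset C_b$ be the smallest set that contains $1$ and is closed under the operations

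$$
v\mapsto g(O)\,v,\qquad v\mapsto Q_tv,\qquad (v,w)\mapsto\gamma B(v,w), \tag{11}
$$

where $g$ is any bounded continuous function and $t\ge0$. They correspond to measuring, waiting and dividing.

**Lemma 2.** *For every $\phi\in\mathcal S$, we have $\langle\nu-\nu',\phi\rangle=0$.*

*Proof.* A formula for $\phi$ can be drawn as a finite binary tree of cells. After inserting factors $g=1$ and $Q_0$ where necessary, each cell carries a word

$$
g_0\,Q_{t_1}\,g_1\cdots g_{j-1}\,Q_{t_j}.
$$

In a terminal cell the word acts on $1$. In an internal cell it acts on $\gamma B(v,w)$, where $v$ and $w$ are the formulas of the daughters. We read $g_i$ as a measurement at age $t_1+\dots+t_i$. The total duration of the word is the lifetime of an internal cell, or the age to which a terminal cell must survive.

Regard $\Delta=\langle\nu-\nu',\phi\rangle$ as a function of the last durations $t_j$ of the internal cells, with everything else fixed. In each model the dependence on one such duration $t$ has the form

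$$
\langle m,Q_tv\rangle, \tag{12}
$$

where $v\in C_b$ and $m$ is a finite signed measure, both independent of $t$. Since paths are right-continuous, $\Delta$ is right-continuous in each variable separately.

It follows that if $\Delta$ vanishes almost everywhere on a product of intervals $(a,\infty)$, it vanishes everywhere on the product of the intervals $[a,\infty)$. Indeed, Fubini's theorem and right-continuity remove the exceptional values of the first variable. One then fixes that variable and repeats the argument.

*Case (D1).* Weight the recorded tree by the product of the prescribed measurements, on the event that all the cells concerned reach their prescribed ages. By the Markov and branching properties, $\langle\nu,\phi\rangle$ is the resulting density with respect to the lifetimes of the internal cells. The recorded trees have the same law, so $\Delta=0$ almost everywhere, and hence everywhere.

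*Case (D2).* Let $\ell$ be the vector of internal lifetimes. Let $\mathbb P_\ell$ be the law of the records $o$ of the finite tree when these lifetimes are imposed and terminal cells are followed to their prescribed ages. On the event that the terminal cells survive to those ages, the actual law of $(\ell,o)$ is $\Gamma(\ell,o)\,\mathbb P_\ell(do)\,d\ell$, where

$$
\Gamma=\prod_{\text{internal cells}}r(\text{at division})\ \prod_{\text{all cells}}e^{-\int r\,dt}.
$$

The weight $\Gamma$ is almost surely the same in the two models. To see this, note that the rates $r$ and $r'$ are predictable intensities of the same division event, in the recorded filtration and under the same law. By uniqueness of the compensator, their integrals agree. The predictable set $\{r\ne r'\}$ therefore has zero compensator measure, and almost surely contains no division time.

When all internal lifetimes exceed $a_0$, we have $\Gamma>0$. Dividing by $\Gamma$ shows that $\mathbb P_\ell$ gives the product of the measurements the same expectation in both models, for almost every such $\ell$. This expectation is $\langle\nu,\phi\rangle$. Thus $\Delta=0$ whenever all its variables exceed $a_0$.

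Now follow the formula from its root to the duration singled out in Eq. (12). Each measurement and each sister subtree contributes a bounded factor. Each $Q_t=P_t$ is a period of evolution, and each $B$ is a partition. Hence $m=\psi\mu$ with $\psi$ bounded and $\mu$ as in Eq. (3).

So $\Delta$ is real analytic in each variable separately. Continuing it in one variable at a time gives $\Delta=0$ for all positive durations, and right-continuity covers zero durations. ∎

### Removing the partition noise and the division rate

Let $\mathcal V$ be the set of bounded measurable functions annihilated by every finite signed measure that annihilates $\mathcal S$. It is a vector space containing $\mathcal S$, and it is closed under bounded pointwise limits. By Lemma 2,

$$
\langle\nu,v\rangle=\langle\nu',v\rangle\qquad\text{for all }v\in\mathcal V. \tag{13}
$$

We use the following extension principle. If a linear operator $A$ given by a bounded signed kernel maps $\mathcal S$ into $\mathcal V$, then it maps $\mathcal V$ into $\mathcal V$. Indeed, if $m$ annihilates $\mathcal S$, so does the finite signed measure $mA$, which therefore annihilates $\mathcal V$.

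**Lemma 3.** *The space $\mathcal V$ is closed under pointwise products and under every $P_t$.*

*Proof.* For $\lambda\ge0$ put

$$
K_\lambda v(z)=\mathbb E\,v(z+\sqrt\lambda\,\varepsilon),\qquad G_\lambda=\gamma^\lambda K_\lambda.
$$

Partition errors do not change $\gamma$, so multiplication by $\gamma$ commutes with $K_\lambda$ and the $G_\lambda$ form a semigroup. The operator $G_1v=\gamma B(v,1)$ preserves $\mathcal S$.

*Step 1: two successive partitions give independent errors.* If $\varepsilon$ and $\varepsilon'$ are independent with law $\mathcal N(0,\Sigma)$, then $\varepsilon'+\varepsilon$ and $\varepsilon'-\varepsilon$ are independent with law $\mathcal N(0,2\Sigma)$. Hence $K_1B(v,w)=(K_2v)(K_2w)$, which gives

$$
G_1\big(\gamma B(v,w)\big)=\gamma^{-2}(G_2v)(G_2w).
$$

Replacing $v$ and $w$ by their images under powers of $G_1$, we obtain

$$
\gamma^{-2}(G_jv)(G_kw)\in\mathcal S\qquad\text{for }v,w\in\mathcal S\text{ and integers }j,k\ge2. \tag{14}
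$$

*Step 2: extrapolation to no partition.* We claim that for any finite signed measure $m$ and any $v\in C_b$,

$$
\langle m,G_jv\rangle=0\ \text{ for all integers }j\ge2\quad\Longrightarrow\quad\langle m,v\rangle=0. \tag{15}
$$

On a component whose Euclidean part has dimension $p$,

$$
K_\lambda v(z)=(2\pi\lambda)^{-p/2}\int_{\mathbb R^p}e^{-|\eta|^2/(2\lambda)}\,v(z+\Sigma^{1/2}\eta)\,d\eta .
$$

This expression is holomorphic for $\operatorname{Re}\lambda>0$, and its modulus is at most $\|v\|_\infty(|\lambda|/\operatorname{Re}\lambda)^{p/2}$. Take $p$ to be the larger of the two dimensions. Then

$$
\lambda\longmapsto\gamma_+^{-\lambda}\,\lambda^{-p}\,\langle m,G_\lambda v\rangle
$$

is holomorphic for $\operatorname{Re}\lambda>0$ and bounded for $\operatorname{Re}\lambda>1$.

The zeros $\lambda_i$ of a nonzero bounded holomorphic function on the latter half-plane satisfy the Blaschke condition

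$$
\sum_i\frac{\operatorname{Re}\lambda_i-1}{1+|\lambda_i-1|^2}<\infty.
$$

The integers $2,3,\dots$ violate this condition, so our function vanishes identically. As $\lambda\downarrow0$ along the real axis, $G_\lambda v\to v$ boundedly and pointwise. This proves (15).

*Step 3: products.* Let $m$ annihilate $\mathcal S$, and let $v,w\in\mathcal S$. By (14), we may apply (15) to the function $v$ and the measure $\gamma^{-2}(G_kw)\,m$. This gives $\langle m,\gamma^{-2}v\,G_kw\rangle=0$ for all $k\ge2$. A second application, to the function $w$ and the measure $\gamma^{-2}v\,m$, gives $\langle m,\gamma^{-2}vw\rangle=0$.

Thus $\gamma^{-2}vw\in\mathcal V$. Using the extension principle first in $v$ and then in $w$, we find

$$
\gamma^{-2}vw\in\mathcal V\qquad\text{for all }v,w\in\mathcal V. \tag{16}
$$

*Step 4: the division rate.* With $w=1$, Eq. (16) shows that $\mathcal V$ is preserved by multiplication by any polynomial in $\gamma^{-2}$. Since $\gamma$ lies between positive bounds, both $\gamma$ and $\gamma^2$ are uniform limits of such polynomials. Multiplication by either one therefore preserves $\mathcal V$, and Eq. (16) gives $vw\in\mathcal V$.

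By the extension principle, $Q_t$ preserves $\mathcal V$. This finishes the proof under (D2). Under (D1), expand $P_tv$ by iterating Eq. (10). For $v\in\mathcal V$, each term is an integral over times of functions $Q_{t_1}\gamma Q_{t_2}\cdots\gamma Q_{t_j}v\in\mathcal V$. Each integral lies in $\mathcal V$ by Fubini's theorem, and so does their uniformly convergent sum. ∎

### Recovery of the drift and of the interventions

*Proof of Theorem 2.* By Lemma 3 and polynomial approximation, $\chi(v)\in\mathcal V$ whenever $v\in\mathcal V$ and $\chi\in C_b(\mathbb R)$.

Choose smooth compactly supported functions $\theta_j$ with $\theta_j(x)=x$ on $[-j,j]$. Viewed as functions of the state, they belong to $\mathcal S$. Itô's formula and the regularity of $f$ give the pointwise limit

$$
\frac{P_t\theta_j-\theta_j}{t}\ \longrightarrow\ f_j:=f\,\theta_j'+\tfrac12\sigma^2\theta_j''\qquad(t\downarrow0).
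$$

The left side belongs to $\mathcal V$. Applying $\chi$ and taking the bounded pointwise limit gives $\chi(f_j)\in\mathcal V$. Since $f_j\to f$ pointwise, we also have $\chi(f)\in\mathcal V$.

Let $\phi_i=g_i(O)\chi_i(f)$ with $g_i$ and $\chi_i$ bounded and continuous, and let $0=t_0<t_1<\dots<t_j$. The Markov property gives

$$
\mathbb E_\nu\prod_{i=0}^j\phi_i(Z_{t_i})=\Big\langle\nu,\ \phi_0\,P_{t_1}\big(\phi_1\,P_{t_2-t_1}(\cdots\phi_j)\big)\Big\rangle .
$$

The function on the right belongs to $\mathcal V$ by Lemma 3. By Eq. (13), the càdlàg process $(O,f(Z))$ has the same finite-dimensional distributions, and thus the same law, in both models. The constant $\sigma$ is the same, since it is fixed by the quadratic variation of $X$. Finally,

$$
W_t=\sigma^{-1}\Big(X_t-X_0-\int_0^tf(Z_{t'})\,dt'\Big).
$$

This proves (a).

Let $\alpha$ be $f+u$ or $u$. By Lemma 1, the controlled law has density $\Lambda_T^f/\Lambda_T^\alpha$ with respect to the unperturbed law. The stochastic integrals in this ratio are limits in probability of Riemann sums that involve only $O$ and $f(Z)$. The joint law of the record and this density is therefore the same in both models, which proves (b).

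In particular, the record has the same law in both models under zero drift. In that case $X-X_0=\sigma W$ is independent of $(Z_0,\xi)$. The law of $(X_0,Y)$ under the clamp $x$ is then a version of its conditional law given $X-X_0=x$. Conditional laws are unique almost everywhere. Moreover, Wiener measure has full support among continuous paths starting at zero, so two continuous versions agree everywhere. This proves (c). ∎

*Proof of the Corollary.* The first statement follows from (a). For a deterministic forcing $u$, Lemma 1 gives

$$
\frac{d\mathbb P^{f+u}}{d\mathbb P^f}=\exp\left(\frac1\sigma\int_0^Tu\,dW-\frac1{2\sigma^2}\int_0^Tu^2\,dt\right). \tag{17}
$$

As $u$ ranges over step functions, these exponentials span a dense subspace of the square-integrable functionals of $W$ [24, Ch. V, §3]. Thus the mean of a bounded functional $A(Y)$ is unchanged by all forcings if and only if $\mathbb E[A(Y)\mid W]$ is constant. This holds for every $A$ exactly when $Y$ and $W$ are independent, that is, when $\mathcal C_{X\to Y}=0$. ∎

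### Error of the sister estimator

We prove Theorem 3. Apply Eq. (17) with $u=(h/\tau)\mathbf 1_{[0,\tau)}$ and differentiate at $h=0$. This gives

$$
R_\tau(z)=\frac{\mathbb E_z[FW_\tau]}{\sigma\tau},
$$

which is the Furutsu–Novikov relation [25]. Since $\Delta X=\sigma W_\tau+\int_0^\tau f(Z_t)\,dt$, it follows that

$$
\operatorname{Cov}_z(\Delta X,F)=\sigma^2\tau R_\tau(z)+\int_0^\tau\operatorname{Cov}_z\big(f(Z_t),\,\mathbb E_z[F\mid\mathcal F_t]\big)\,dt .
$$

By Eq. (7) and the Cauchy–Schwarz inequality, the integral is at most $L^2\tau^2/2$ in absolute value.

Given their birth states, the two sisters are independent, so

$$
2\sigma^2\tau\,\mathbb E[J\mid z_1,z_2]=\sum_{i=1}^2\operatorname{Cov}_{z_i}(\Delta X,F)+(\mathbb E_{z_1}\Delta X-\mathbb E_{z_2}\Delta X)(\mathbb E_{z_1}F-\mathbb E_{z_2}F).
$$

By Eq. (7), the last product is at most $L^2\tau\,d(z_1,z_2)^2$ in absolute value. Therefore

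$$
\left|\mathbb E[J\mid z_1,z_2]-\frac{R_\tau(z_1)+R_\tau(z_2)}2\right|\le\frac{L^2\big(\tau+d(z_1,z_2)^2\big)}{2\sigma^2}. \tag{18}
$$

Averaging over the pairs and using Minkowski's inequality yields the first term of Eq. (8).

For the fluctuations, Eq. (7) gives $\operatorname{Var}_z\Delta X\le\tau(\sigma+L\tau)^2$. Since $|F^{(1)}-F^{(2)}|\le2$,

$$
\mathbb EJ^2\le\frac{\mathbb E(\Delta X^{(1)}-\Delta X^{(2)})^2}{\sigma^4\tau^2}\le\frac{2(\sigma+L\tau)^2+L^2\tau\delta^2}{\sigma^4\tau}. \tag{19}
$$

Condition on the birth states of one generation and on the complete lives of all earlier generations. The residuals $J-\mathbb E[J\mid z_1,z_2]$ of that generation are then independent and centered, while those of earlier generations are known. All $M$ residuals are thus pairwise orthogonal. The mean square of their average is at most $1/M$ times the bound (19), which yields the second term of Eq. (8). ∎

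### Analyticity in linear models

We check the example given after (D2). For a linear Langevin equation with nondegenerate noise, the transition density $p_t(z,z')$ is Gaussian. Its mean is affine in $z$, and its mean and covariance are entire in $t$. The covariance is positive definite for real $t>0$.

For complex $t$ in a small disk around $t_0>0$, the inverse covariance keeps a positive definite real part. Completing the square gives

$$
\int|p_t(z,z')|\,dz'\le Ce^{\eta|z|^2},
$$

where $\eta>0$ can be made arbitrarily small by shrinking the disk. If $\nu$ is Gaussian, so is every law $\mu$ in Eq. (3), and this bound is $\mu$-integrable for small $\eta$. The correlation function (3) therefore extends holomorphically to the disk.
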